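# Mixture Tracking in Risk-sensitive Bandits: Sharp Discretization Limits and Near-optimal Anytime Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandits with distortion riskmetrics compete against a mixture of arms, yet a policy can pull each arm only an integer number of times. Tatlı et al. (2025a) bound this mismatch by a Wasserstein error of order $K/T$, for $K$ arms and horizon $T$. This paper determines how far that bound can be improved. (i) The optimal worst-case error is $\Theta(\sqrt{\log\min\{K,T\}}/T)$. (ii) For each of their nine riskmetrics, the worst-case regret that remains when the arms are known is determined up to constants, for all $K$ and $T$. It is zero for the mean, and otherwise has order $\log\min\{K,T\}/T^2$, $1/T$, or $\min\{K,\log T\}/T$. (iii) A single horizon-free schedule has expected error $O(\sqrt{\log t}\,\log\log t/t)$ at every time $t$, for any number of arms.

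## 1 MOTIVATION & OVERVIEW

A distortion riskmetric (DR) scores a distribution on $[0,1]$ with CDF $F$ by

$$U_h(F)=\int_0^1 h(1-F(x))\,dx .$$

Tatlı et al. (2025a) apply a DR to the mixture of arm distributions that a bandit policy generates. They show that the best mixture can beat every single arm, and they divide the learner's task into estimating this mixture and tracking it. We study the limits of the second task.

**Mixture tracking.** After $T$ pulls, all frequencies are multiples of $\varepsilon=1/T$. The loss caused by a grid of this spacing is the discretization error $\Delta(\varepsilon)$. It enters the regret bounds of Tatlı et al. additively, and they bound it by $O((K\varepsilon)^r)$, where $r$ is a Hölder exponent of the DR in the Wasserstein metric. They leave lower bounds open. The quantity $\Delta(1/T)$ bounds the regret of every policy from below, including policies that receive information about the instance, as their explore-then-commit algorithm does.

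**Contributions.** We (i) reduce the factor $K$ to $\sqrt{\log K}$ and prove that this is optimal; (ii) find the order of the worst-case discretization error for all nine DRs of Tatlı et al. (Table 1); and (iii) show that tracking at all times is nearly as accurate as tracking at one known horizon. These results isolate the cost of realizing a mixture. A learner facing unknown arms also pays for estimation, which is typically the larger cost and is not characterized here.

**Table 1.** Worst-case regret with known arms on $[0,1]$, for all $K,T\ge2$.

| Distortion riskmetrics | Shape of $h$ | Regret |
|---|---|---|
| Risk-neutral mean | linear | $0$ |
| Dual power, quadratic, Gini deviation | smooth and curved | $\Theta(\log\min\{K,T\}/T^2)$ |
| CVaR, mean-median deviation, inter-ES range | kinked | $\Theta(1/T)$ |
| Proportional hazard transform (PHT), Wang's right-tail deviation | infinite slope at $0$ | $\Theta(\min\{K,\log T\}/T)$ |

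**Key observations.** Rounding errors of different arms can cancel, but only if the rounding rule looks at the CDFs. Tracking is therefore a discrepancy problem for monotone functions. Cancellation has a limit, because arms with three possible rewards can encode the Haar basis. For these arms, the rounding errors add up like a random walk with $\log K$ steps.

**Technical challenge of anytime tracking.** Recursively halving the horizon incurs a rounding error at each of $\log T$ time scales, which gives an error of order $\log T/T$. We instead leave some decisions unresolved at every scale and round all scales together. Decisions at fine scales then correct the errors made at coarse ones.

**Organization.** Section 2 presents the framework, Section 3 the algorithms, and Section 4 the guarantees and related work. All proofs are in the appendices.

## 2 TRACKING-CENTRIC FRAMEWORK

**Bandit model.** An instance $\nu=(F_1,\dots,F_K)$ consists of CDFs of distributions on $[0,1]$. Let $S_i=1-F_i$. For a probability vector $\alpha$, write $F_\alpha=\sum_i\alpha_iF_i$, and similarly for other indexed families. Function norms are taken on $[0,1)$. Thus $\|F-G\|_1$ is the 1-Wasserstein distance, and it is at most $\|F-G\|_2$.

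**Oracle policy.** The distortion $h:[0,1]\to[0,1]$ is continuous with $h(0)=0$. Let $V(\alpha)=U_h(F_\alpha)$, and let $\alpha^\star$ maximize $V$. A policy $\pi$ with pull counts $\tau_T^\pi$ has regret

$$\mathfrak R^\pi_\nu(T)=V(\alpha^\star)-\mathbb E\,V(\tau_T^\pi/T).$$

**Tracking objective.** A *count vector* is a vector $n\in\mathbb Z_{\ge0}^K$ with sum $T$. It is a *rounding* of $T\alpha$ if $n_i\in\{\lfloor T\alpha_i\rfloor,\lceil T\alpha_i\rceil\}$ for all $i$. Define

$$\Delta_\nu(1/T)=V(\alpha^\star)-\max_n V(n/T),\qquad \mathfrak D_h(K,T)=\sup_\nu\Delta_\nu(1/T),$$

where the maximum is over all count vectors. Since $\Delta_\nu(1/T)=\min_\pi\mathfrak R_\nu^\pi(T)$, this is the regret that no knowledge of the instance can remove.

The next example shows that rules based only on the mixing coefficients lose a power of $K$.

**Lemma 1 (Coefficient-based tracking).** Let $h(u)=u(1-u)$, let $K$ be even, and let $T\equiv K/2\pmod K$. Suppose that a rule chooses a count vector from $T$ and the uniform vector $\alpha$ alone. There is an instance for which $\alpha$ is optimal and the regret is at least $K/(16T^2)$. For a deterministic rule, the bound can be raised to $K^2/(16T^2)$.

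**Notation.** A dyadic interval $I\subseteq[0,1)$ has depth $j$ if $|I|=2^{-j}$. Its Haar function $\psi_I$ equals $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Its tent $\Lambda_I$ rises linearly from $0$ at the endpoints to $1$ at the midpoint, and vanishes outside $I$. Constants $c,C>0$ depend only on $h$, and $\asymp$ denotes equality up to such constants.

## 3 CDF-AWARE ALGORITHMS

**Overview.** Both algorithms start from a fractional solution and decrease a potential. The potential is the squared tracking error plus a concave penalty on unresolved decisions.

### 3.1 CDF-Aware Rounding for Mixtures (CAR-M)

For $x$ with $\lfloor T\alpha_i\rfloor\le x_i\le\lceil T\alpha_i\rceil$, define

$$m(x)=\sum_i(x_i-\lfloor T\alpha_i\rfloor)(\lceil T\alpha_i\rceil-x_i),\qquad \Phi(x)=\Big\|\sum_i(x_i-T\alpha_i)F_i\Big\|_2^2+\log(1+m(x)).$$

**Algorithm 1 (CAR-M).** Start at $x=T\alpha$. While $x$ is not integral:

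1. Among unit vectors $\xi$ that sum to zero and are supported on the non-integer coordinates, choose one minimizing $\|\sum_i\xi_iF_i\|_2$.
2. Move along $\xi$ or $-\xi$ until another coordinate becomes an integer. Choose the sign that gives the smaller $\Phi$.

### 3.2 CDF-Aware Sequencing for Mixtures (CAS-M)

**Ordering a batch.** Consider $N\ge2$ pulls with CDFs $G_1,\dots,G_N$. Set

$$w_i=(1,G_i)\in\mathbb R\oplus L_2,\qquad J=\lceil\log_{4/3}N\rceil,\qquad L=\lceil\log_2(16J^2)\rceil .$$

Pull $i$ has a random position in $[0,1)$, described by a dyadic interval $I_i$ and a bias $x_i\in[-1,1]$. With probability $(1+x_i)/2$ the position is uniform on the left half of $I_i$. Otherwise it is uniform on the right half. The CDF $\phi_i$ of the position is affine in $x_i$, with derivative $\Lambda_{I_i}/2$. Define

$$\mathcal E=\int_0^1\Big\|\sum_i(\phi_i(u)-u)w_i\Big\|^2du,\qquad M=\sum_i|I_i| .$$

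**Algorithm 2 (Batch ordering).**

1. Set $I_i=[0,1)$ and $x_i=0$ for every $i$.
2. While $M>16J$, set $\theta=4(L^2+1)/M$ and perform the following round.
   - While some $\xi$ supported on $\{i:|x_i|<1\}$ violates
   $$\int_0^1\Big\|\sum_i\xi_i\Lambda_{I_i}(u)w_i\Big\|^2du\ \ge\ \theta\sum_i|I_i|\xi_i^2,\tag{1}$$
   move $x$ along $\xi$ or $-\xi$ until another coordinate reaches $\pm1$. Choose the sign that gives the smaller value of $\Psi=\mathcal E+\frac\theta4\sum_i|I_i|(1-x_i^2)$.
   - Replace $I_i$ by its left half if $x_i=1$, and by its right half if $x_i=-1$. Reset these biases to $0$.
3. Draw the positions independently, sort the pulls by position, and apply a uniformly random cyclic shift.

**Removing the horizon.** CAS-M runs in epochs $p=1,2,\dots$ of length $N_p=2^{2^p}$. In each epoch it rounds $N_p\alpha$ with Algorithm 1 and orders the pulls with Algorithm 2.

**Discussion.** Both algorithms use only the inner products of the CDFs. Each move needs one eigenvector computation and fixes at least one coordinate. Arms of weight zero are never pulled.

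## 4 REGRET ANALYSIS

We begin with matching bounds at a fixed horizon.

**Theorem 1 (CAR-M – upper bound).** For every instance, every $\alpha$ and every $T$, CAR-M returns a rounding $n$ of $T\alpha$ with

$$\|F_{n/T}-F_\alpha\|_2\le\frac{\sqrt{\log(1+\min\{K/4,T\})}}{T}.$$

Under the mixture Hölder condition $V(\alpha^\star)-V(\beta)\le\mathcal L\|F_{\alpha^\star}-F_\beta\|_1^r$ of Tatlı et al., this gives

$$\Delta_\nu(\varepsilon)\le\mathcal L\big(\varepsilon\sqrt{\log(1+K/4)}\big)^r$$

whenever $1/\varepsilon$ is an integer. Appendix C extends the Wasserstein bound to their sub-Gaussian arms, with a larger absolute constant.

**Theorem 2 (Wasserstein lower bound).** For all $K,T\ge2$, there are $K$ arms, each with at most three possible rewards, and weights $\alpha$ such that every count vector $n$ satisfies

$$\|F_{n/T}-F_\alpha\|_1\ge\frac{\sqrt{\lfloor\log_2\min\{K,T\}\rfloor}}{63\,T}.$$

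The regret also depends on the shape of $h$.

**Theorem 3 (Regret with known arms).** Let $h$ be concave and let $K,T\ge2$.

(a) If $h\in C^2[0,1]$ is not linear, then $\mathfrak D_h(K,T)\asymp\log\min\{K,T\}/T^2$. When $K$ is a power of two, one fixed instance has $\Delta_\nu(1/T)\ge c\log K/T^2$ whenever $T/K$ is at distance at least $1/4$ from the integers.

(b) If $h$ is Lipschitz and is not differentiable at some point of $(0,1)$, then $\mathfrak D_h(K,T)\asymp1/T$.

(c) If $h(u)=u^s-\lambda u$ with $s\in(0,1)$ and $\lambda\in[0,1]$, then $\mathfrak D_h(K,T)\asymp\min\{K,\log T\}/T$.

**Regret bounds for important cases.** Table 1 follows from Theorem 3 and the optimality of a single arm for the mean. For large $T$, the dependence on $K$ disappears for CVaR, is logarithmic for Gini deviation, and is linear for PHT.

The rate in (a) is also attained by a learner who knows that $\nu$ lies in a finite set of instances with fully supported optimal mixtures. The learner pulls each arm $\lceil\sqrt T\rceil$ times, which by Hoeffding's inequality identifies $\nu$ except with probability $e^{-\Omega(\sqrt T)}$. It then completes the counts prescribed by CAR-M, which is feasible for large $T$.

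Our last theorem removes the horizon.

**Theorem 4 (CAS-M – anytime bound).** For any number of arms, every $\alpha$ and every $t\ge3$, the counts $\tau_t$ of CAS-M satisfy

$$\mathbb E\,\|F_{\tau_t/t}-F_\alpha\|_2^2\le C\,\frac{\log t\,(\log\log t)^2}{t^2},$$

with $C$ absolute. For $h$ as in Theorem 3(a) and $\alpha=\alpha^\star$, the regret obeys the same bound up to a constant.

By Theorem 2, the root-mean-square error is within a factor $O(\log\log t)$ of the best guarantee that holds for all $K$, even when $t$ is known.

**Proof sketch.** Each round of Algorithm 2 adds at most $L^2+1$ to $\mathcal E$. The main step shows that if (1) holds for all $\xi$, the unresolved intervals have total length at most $M/2$. Counting dimensions separately at each depth would lose a factor $J$. A linear feedback rule along the dyadic tree reduces this loss to $L^2$. Hence $M$ decreases geometrically, and $O(\log N)$ rounds suffice.

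**Relevance to the existing literature.** Existing tracking rules act on the mixing coefficients (Tijdeman, 1980; Garivier and Kaufmann, 2016; Tatlı et al., 2025a,b) or sample from them (Carrasco and Cholaquidis, 2026). For a fixed target, Lemma 1 applies to all of them.

The closest lower bounds concern permutations. Newman et al. (2012) found three permutations of $n$ elements with discrepancy $\Omega(\log n)$. Franks (2021) found six with root-mean-square discrepancy $\Omega(\sqrt{\log n})$. The Wasserstein distance requires the stronger conclusion in $L_1$, which our construction gives with three permutations (Appendix C). Haar matrices were used as hard instances by Kunisky (2023) and Li and Nikolov (2024).

The order in Theorem 1 can also be obtained by partial coloring, as in Larsen (2019). Our potential gives a direct proof with an explicit constant. The upper bounds in Theorem 3(b,c) use the method of Beck and Fiala (1981).

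For point-mass arms, Theorem 4 concerns low-discrepancy sequences, where the order $\sqrt{\log t}/t$ is classical (Roth, 1954; Davenport, 1956). For general arms, the closest tools are vector reordering (Harvey and Samadi, 2014) and sub-Gaussian prefix balancing (Alweiss et al., 2021; Kulkarni et al., 2024; Aden-Ali, 2026). These measure vectors through an enclosing ellipsoid, which costs a factor $\log t$ for step functions (Matoušek et al., 2020). Applied directly, they give no better than $\log t/t$. Our feedback rule is a linearized form of the self-balancing walk of Alweiss et al.

## 5 CONCLUDING REMARKS

The factor $K$ in the Wasserstein cost of realizing a mixture can be reduced to $\sqrt{\log K}$ and no further. The resulting regret separates the standard nonlinear DRs into three classes. The fixed-horizon bounds are tight up to constants. We do not know whether the factor $\log\log t$ in the anytime bound is necessary.

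---

# Supplementary Materials

**Organization of the supplementary material.** Appendix A proves Lemma 1, and Appendix B collects auxiliary lemmas. Theorems 1 and 2 are proved in Appendix C, Theorem 3 in Appendix D, and Theorem 4 in Appendix E. When a construction uses fewer than $K$ arms, we add copies of existing arms, which changes none of the attainable mixtures.

## A Proof of Lemma 1

The entries of $e=n-T\alpha$ sum to zero and have absolute value at least $1/2$. Give reward $1$ to a set $B$ of $K/2$ arms and reward $0$ to the others. Then $\alpha$ is optimal, and the loss is $T^{-2}(\sum_{i\in B}e_i)^2$. For uniformly random $B$,

$$\mathbb E_B\Big(\sum_{i\in B}e_i\Big)^2=\frac{K}{4(K-1)}\sum_ie_i^2\ge\frac K{16}.$$

Averaging over the rule's randomness proves the first claim. For a deterministic rule, choose $B$ so that all its entries $e_i$ have the same sign. Then $|\sum_{i\in B}e_i|\ge K/4$. ∎

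## B Auxiliary Lemmas

Let $\Pi_d$ be the orthogonal projection onto functions that are constant on each of $d$ equal cells of $[0,1)$. Let $\hat f(I)=|I|^{-1}\int f\psi_I$, so that $f=\int f+\sum_I\hat f(I)\psi_I$ in $L_2$.

**Lemma 2 (Cancellation among CDFs).**

(i) A monotone function $f$ with oscillation at most $a$ satisfies $\|f-\Pi_df\|_2^2\le a^2/(4d)$.

(ii) For any $k\ge2$ CDFs, some unit vector $\xi$ with $\sum_i\xi_i=0$ satisfies $\|\sum_i\xi_iF_i\|_2^2<4/(k+4)$.

*Proof.* (i) A cell with oscillation $a_j$ contributes at most $a_j^2/(4d)$, and $\sum_ja_j\le a$.

(ii) For $k=2$, take $\xi=(1,-1)/\sqrt2$, which gives at most $1/2$. For $k=3,4$, note that the squared pairwise differences of three numbers in $[0,1]$ sum to at most $2$. Some pair therefore has $\|F_i-F_j\|_2^2\le2/3$, which gives at most $1/3$.

For $k\ge5$, let $d=\lfloor(k-1)/2\rfloor$. The conditions $\sum_i\xi_i=0$ and $\Pi_d\sum_i\xi_iF_i=0$ define a subspace of dimension at least $k-1-d$. By (i), the Gram matrix of the functions $F_i-\Pi_dF_i$ has trace at most $k/(4d)$. Some unit vector in the subspace therefore gives at most

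$$\frac{k}{4d(k-1-d)}\le\frac1{k-2}<\frac4{k+4}.\qquad∎$$

**Lemma 3 (Simultaneous rounding).** Let $f_{i,p}$ be nonnegative, nonincreasing functions on $(0,1)$, with $p$ in a finite set. Suppose that $\sum_p\sup f_{i,p}\le A$ for every arm $i$. There is a rounding $n$ of $T\alpha$ such that $e=n-T\alpha$ and $f_p=\sum_ie_if_{i,p}$ satisfy

$$\Big|\sum_ie_i\sup f_{i,p}\Big|\le6A,\qquad\Big|\int f_p\Big|\le6A,\qquad|\hat f_p(I)|\le6A(j+1)^2$$

for every $p$, every $j\ge0$ and every $I$ of depth $j$.

*Proof.* Form a matrix with columns indexed by $i$ and rows $\sup f_{i,p}$, $\int f_{i,p}$ and $(j+1)^{-2}\hat f_{i,p}(I)$. At each depth, the coefficients $\hat f_{i,p}(I)$ are nonnegative and sum to at most $\frac12\sup f_{i,p}$. Each column therefore sums to at most $(2+\pi^2/12)A\le3A$.

Start at $T\alpha$. If $k>0$ coordinates are non-integer, then $k\ge2$, because the total is an integer. Call a row heavy if its entries on these coordinates sum to more than $6A$. Fewer than $k/2$ rows are heavy. Hence some nonzero direction on these coordinates preserves both the total and all heavy rows. Move along it until a coordinate becomes an integer, and repeat. A row has no error while it is heavy, and changes by at most $6A$ afterwards. ∎

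The next lemma makes any prescribed mixture optimal.

**Lemma 4 (Embedding).** Let $h\not\equiv0$ be concave and let $0<a<b<1$. There is $w>0$, depending only on $h,a,b$, with the following property. Let $G_1,\dots,G_K:[0,1)\to[a,b]$ be nonincreasing and right-continuous. Let $\alpha$ be a probability vector, and let $g(x)$ be a measurable choice of supergradient of $h$ at $G_\alpha(x)$. Then some instance satisfies, for all $\beta$,

$$V(\alpha)-V(\beta)\ge w\int_0^1\big[h(G_\alpha)+g\,(G_\beta-G_\alpha)-h(G_\beta)\big]\ge0 .\tag{2}$$

*Proof.* Choose $u_0\in(0,a/2)$ at which $h$ has a supergradient $\kappa>0$. Let $\Gamma>0$ bound the absolute values of the supergradients on $[a,b]$. Set

$$w=\min\Big\{\frac12,\frac{\kappa u_0}{2\Gamma}\Big\},\qquad\eta_i=\frac{2w}\kappa\int_0^1g\,(G_i-G_\alpha).$$

Then $|\eta_i|\le u_0$ and $\eta_\alpha=0$. Define $S_i(x)$ to be $G_i(x/w)$ on $[0,w)$, $u_0-\eta_i$ on $[w,w+1/2)$, and zero afterwards. This is a survival function, because $0\le u_0-\eta_i<a$. By concavity,

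$$V(\beta)=w\int h(G_\beta)+\tfrac12h(u_0-\eta_\beta)\le w\int h(G_\beta)+\tfrac12h(u_0)-w\int g\,(G_\beta-G_\alpha),$$

with equality at $\beta=\alpha$. ∎

## C Fixed-horizon Wasserstein Bounds

### C.1 Proof of Theorem 1

Suppose that $x$ has $k>0$ non-integer coordinates. Then $k\ge2$ and $1+m(x)\le(k+4)/4$. For the direction $\xi$ chosen by CAR-M, concavity of the logarithm gives $\Phi(x+z\xi)\le q(z)$, where

$$q(z)=\Big\|\sum_i(x_i+z\xi_i-T\alpha_i)F_i\Big\|_2^2+\log(1+m(x))+\frac{m(x+z\xi)-m(x)}{1+m(x)} .$$

The leading coefficient of the quadratic $q$ is $\|\sum_i\xi_iF_i\|_2^2-1/(1+m(x))$, which is negative by Lemma 2(ii). At one endpoint of the feasible segment, $q$ is therefore at most $q(0)=\Phi(x)$. So $\Phi$ never increases, and the output satisfies

$$T^2\|F_{n/T}-F_\alpha\|_2^2=\Phi(n)\le\log(1+m(T\alpha))\le\log(1+\min\{K/4,T\}).\qquad∎$$

**Unbounded rewards.** Suppose that rewards are nonnegative and that $\mathbb E(1+X)^6\le M_6$ for every arm. The tail bound $\mathbb P(X>x)\le2e^{-x^2/2}$ used by Tatlı et al. makes $M_6$ an absolute constant. Substitute $z=(1+x)^3$ and $Z=(1+X)^3$, and use the norm $\|f\|_*^2=\frac13\int_1^\infty f^2dz$. By Cauchy–Schwarz, it dominates the norm of $L_1(dx)$.

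Consider the functions that are constant on each cell $[d/(l+1),d/l)$, $1\le l<d$, and vanish for $z\ge d$. The step $\mathbf 1\{z<Z\}$ has squared distance at most $2Z^2/(3d)$ from this space. By convexity, each $S_i$ has squared distance at most $2M_6/(3d)$. Also, $\|S_i-S_j\|_*^2/2\le M_6/3$.

Hence Lemma 2(ii) holds in this norm, with its bound multiplied by $3M_6$. Multiplying the logarithm in $\Phi$ by $3M_6$ gives the Wasserstein bound of Theorem 1 with an extra factor $\sqrt{3M_6}$.

### C.2 Proof of Theorem 2

**The arms.** Fix $J\ge1$. For every dyadic interval $I=[l,r)$ of depth less than $J$, with midpoint $y$, introduce an arm that is uniform on

$$\Big\{\frac l3,\ \frac{1+y}3,\ \frac{2+r}3\Big\}.$$

Add one arm with constant reward $0$, for a total of $2^J$ arms. For $x\in[0,1)$, define

$$(\mathcal Df)(x)=f\Big(\frac x3\Big)-2f\Big(\frac{1+x}3\Big)+f\Big(\frac{2+x}3\Big).$$

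Then $\|\mathcal Df\|_1\le6\|f\|_1$. The operator annihilates the CDF of the constant arm, and

$$(\mathcal DF_I)(x)=\tfrac13\big(\mathbf 1\{l\le x\}-2\cdot\mathbf 1\{y\le x\}+\mathbf 1\{r\le x\}\big)=\tfrac13\psi_I(x).\tag{3}$$

**Comparison with a random walk.** We claim that if $|e_I|\ge\delta$ for all $I$ of depth less than $J$, then

$$\Big\|\sum_Ie_I\psi_I\Big\|_1\ge\delta\sqrt{J/3}.\tag{4}$$

At a uniformly random point, the sum equals $\sum_{j<J}a_j\sigma_j$. Here the $\sigma_j$ are independent uniform signs, $a_j$ depends only on the earlier signs, and $|a_j|\ge\delta$.

Let $Y_j=\sum_{k<j}a_k\sigma_k$ and $g_j(y)=\mathbb E|y+\delta\sum_{j\le k<J}\sigma_k|$. Each $g_j$ is convex, so

$$\mathbb E[g_{j+1}(Y_{j+1})\mid\sigma_0,\dots,\sigma_{j-1}]\ge\tfrac12g_{j+1}(Y_j+\delta)+\tfrac12g_{j+1}(Y_j-\delta)=g_j(Y_j).$$

Thus $\mathbb E|Y_J|\ge\delta\,\mathbb E|R|$, where $R=\sum_{j<J}\sigma_j$. Hölder's inequality gives $\mathbb E|R|\ge(\mathbb ER^2)^{3/2}(\mathbb ER^4)^{-1/2}\ge\sqrt{J/3}$, which proves (4).

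**Conclusion.** Suppose that every $T\alpha_I$ is at distance at least $\delta$ from the integers. By (3) and (4), every count vector satisfies

$$\|F_{n/T}-F_\alpha\|_1\ge\frac{\delta\sqrt J}{18\sqrt3\,T}.\tag{5}$$

Take $J=\lfloor\log_2\min\{K,T\}\rfloor$ and $\alpha_I=1/(2T)$, and put the remaining weight on the constant arm. Then $\delta=1/2$, and $36\sqrt3<63$. ∎

**Three permutations.** Order the $n=2^J-1$ intervals by left endpoint, by midpoint, and by right endpoint. By (3), a signed Haar sum at $x$ combines one prefix sum from each order, with coefficients $1,-2,1$. As $x$ ranges over the $2^J$ cells of depth $J$, each prefix occurs at most twice. By (4), the mean absolute prefix sum is $\Omega(\sqrt{\log n})$ for every choice of signs.

## D Proof of Theorem 3

### D.1 Smooth distortions

**Upper bound.** The derivative of $V$ at $\alpha^\star$ vanishes along the face of the simplex spanned by its support. For every $\beta$ in that face, Taylor's theorem gives

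$$V(\alpha^\star)-V(\beta)\le\tfrac12\|h''\|_\infty\|F_\beta-F_{\alpha^\star}\|_2^2.\tag{6}$$

Now apply Theorem 1.

**Lower bound.** Choose $[a,b]\subset(0,1)$ on which $h''\le-c$. Apply Lemma 4 to $G_i=a+(b-a)(1-F_i)$, using the arms and weights of Section C.2. By (2), the resulting instance satisfies $V(\alpha)-V(\beta)\ge c\|F_\beta-F_\alpha\|_2^2$, and (5) gives the lower bound.

For the fixed instance, take $K=2^J$ and uniform weights, and apply (5) with $\delta=1/4$. ∎

### D.2 Kinked distortions

**Upper bound.** Apply Lemma 3 to $\alpha^\star$ and the single family $S_i$, with $A=1$. Put $f=T(S_{n/T}-S_{\alpha^\star})$. At each depth, at most one Haar function contributes to $\int_0^zf$, and $|\int_0^z\psi_I|\le|I|/2$. Hence

$$\sup_z\Big|\int_0^zf\Big|\le6+6\sum_{j\ge0}(j+1)^22^{-j-1}=42 .$$

Let $\ell$ be the Lipschitz constant of $h$. Choose a supergradient $g(x)\in[-\ell,\ell]$ of $h$ at $S_{n/T}(x)$ that is monotone in $x$. Concavity and integration by parts give

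$$V(\alpha^\star)-V(n/T)\le-\frac1T\int_0^1gf\le\frac{3\ell\cdot42}T .$$

**Lower bound.** Let $u_1$ be a kink, and fix $\eta>0$ with $[u_1-\eta,u_1+\eta]\subset(0,1)$. Apply Lemma 4 to two arms with

$$\alpha_2=\frac1{2T},\qquad G_1\equiv u_1-\alpha_2\eta,\qquad G_2\equiv u_1+(1-\alpha_2)\eta .$$

Let $g$ be the average of the two one-sided slopes at $u_1$. The integrand in (2) is at least $\frac12(h_-'(u_1)-h_+'(u_1))\,\eta\,|\beta_2-\alpha_2|$. For $\beta=n/T$, we have $|\beta_2-\alpha_2|\ge1/(2T)$. ∎

### D.3 Power distortions

**Lower bound.** Choose $u_0\in(0,1)$ with $\kappa=h'(u_0)>0$, and set

$$\delta=\frac{u_0}2,\qquad c_0=\frac{1-s}{s\log(1/\delta)},\qquad k_0=\min\{K-1,\,1+\lfloor c_0\log T\rfloor\}.$$

Let $E_0=[0,1/2)$, followed by consecutive intervals $E_k$ of length $wT^{s-1}\delta^{-sk}$ for $1\le k\le k_0$. These lengths sum to at most $w\delta^{-s}/(1-\delta^s)$, which is at most $1/2$ for a small constant $w>0$.

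Arm $0$ has survival function $u_0$ on $E_0$. For $1\le i\le k_0$, arm $i$ has survival function $\delta^i$ on $E_0\cup\dots\cup E_i$. All survival functions vanish elsewhere.

Give weight $y_i/T$ to arm $i\ge1$, and let $Y=\sum_iy_i$. Then

$$w\sum_iy_i^s-Y\ \le\ T\Big(V-\frac{h(u_0)}2\Big)\ \le\ \frac w{1-\delta^s}\sum_iy_i^s-\frac{\kappa u_0}4Y,\tag{7}$$

where we used the following facts.

- By concavity, $E_0$ contributes between $\frac12h(u_0)(1-Y/T)$ and $\frac12h(u_0)-\kappa u_0Y/(4T)$.
- On $E_k$, the term $u^s$ contributes $\frac wT(\sum_{i\ge k}y_i\delta^{i-k})^s$. This lies between $\frac wTy_k^s$ and $\frac wT\sum_{i\ge k}y_i^s\delta^{s(i-k)}$.
- On $E_1\cup\dots\cup E_{k_0}$, the term $-\lambda u$ contributes between $-Y/(2T)$ and $0$.

Take $w\le\kappa u_0(1-\delta^s)/4$. For integer $y_i$ we have $y_i^s\le y_i$, so the right side of (7) is nonpositive. For $y_i=y:=(w/2)^{1/(1-s)}$, the left side equals $k_0y$. This choice is feasible once $w$ is small enough that $(1+c_0)y\le1$. Hence $\Delta_\nu(1/T)\ge k_0y/T$.

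**Upper bound $K/T$.** We may assume $T>K$. Choose a count vector with $n_i\ge(T-K)\alpha_i^\star$. Then $n/T=(1-K/T)\alpha^\star+(K/T)\beta$ for a probability vector $\beta$. Since $V$ is concave with values in $[0,1]$, the loss is at most $K/T$.

**Upper bound $C\log T/T$.** Keep only the arms in the support of $\alpha^\star$. Write $S=S_{\alpha^\star}$ and integrate over $\{S>0\}$. Since $S_i\le S/\alpha_i^\star$, we may differentiate under the integral, and optimality gives $\int(sS^{s-1}-\lambda)(S_i-S)=0$.

This has two consequences. First, the measures $\gamma_i(E)=\int_ES^{s-1}S_i$ have total mass at most $1+1/s$. Second,

$$V(\alpha^\star)-V(\beta)=\int S^s\varphi(S_\beta/S),\qquad\varphi(\rho)=1+s(\rho-1)-\rho^s.\tag{8}$$

Clearly $\varphi(\rho)\le1+\rho$. Also $\varphi(\rho)\le(\rho-1)^2$, because $\varphi''$ is decreasing, so $\varphi(\rho)/(\rho-1)^2$ is largest at $\rho=0$.

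*Partition.* Let $k_*=\lceil s^{-1}\log_2T\rceil$. For $0\le k<k_*$, cut the interval $\{2^{-k-1}<S\le2^{-k}\}$ from left to right into pieces $E_{k,0},E_{k,1},\dots$. The piece $E_{k,l}$ has length $2^{l+ks}/T$, except that the last one may be shorter. Let $Z$ be the union of the pieces $E_{k,0}$ and the set $\{0<S\le2^{-k_*}\}$. Then $\int_ZS^s\le(k_*+1)/T$.

*Rounding.* For $p=(k,l)$ with $l\ge1$, let $f_{i,p}$ be the restriction of $2^{k+l-1}S_i/T$ to $E_{k,l}$, with its domain rescaled to $(0,1)$. On $E_{k,l}$, the function $S_i$ is at most its average on $E_{k,l-1}$. On the latter piece, $S^{s-1}\ge2^{k(1-s)}$. Therefore

$$\sup f_{i,p}\le\gamma_i(E_{k,l-1}).$$

Include also the constant functions $f_{i,Z}=\gamma_i(Z)$. Lemma 3 now applies with $A=2(1+1/s)$. Let $n$ be the resulting rounding, and let $\beta=n/T$.

*Loss on $Z$.* The contribution of $Z$ to (8) is at most

$$\int_ZS^s+\sum_i\beta_i\gamma_i(Z)\le2\int_ZS^s+\frac CT\le\frac{C\log T}T .$$

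*Loss on the other pieces.* We have $f_p=\sum_in_if_{i,p}-\sum_iT\alpha_i^\star f_{i,p}$. Both sums are nonnegative and nonincreasing. The second is at most $2^{l-1}$, so the first is at most $2^{l-1}+C$ by Lemma 3.

Lemma 2(i) therefore gives $\|f_p-\Pi_{4^l}f_p\|_2\le C$. The bounds on the mean and the Haar coefficients give $\|\Pi_{4^l}f_p\|_\infty\le Cl^3$. On $E_{k,l}$, the difference $S_\beta-S$ is a rescaled copy of $2^{1-k-l}f_p$. This piece thus contributes at most

$$\int_{E_{k,l}}S^{s-2}(S_\beta-S)^2\le\frac{16\cdot2^{-l}}T\|f_p\|_2^2\le\frac{Cl^62^{-l}}T .$$

Summing over $l\ge1$ and $k<k_*$ completes the proof. ∎

## E Anytime Tracking

### E.1 The unresolved intervals have small total length

**Lemma 5.** Let $\mathcal A$ be a set of pulls whose intervals have depth less than $J$. Suppose that (1) holds for every $\xi$ supported on $\mathcal A$. Then

$$\mu:=\sum_{i\in\mathcal A}|I_i|\le\max\{8J,\ 2(L^2+1)/\theta\}.$$

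*Proof.* Assume $\mu>8J$. We construct a random $\xi$ for which the left side of (1) is small. Its coarse Haar levels cancel exactly, its middle levels are controlled by feedback, and its fine levels are negligible.

*Levels.* Let $P_j=\mathrm{Id}\oplus\Pi_{2^j}$ on $\mathbb R\oplus L_2$. It has rank $2^j+1$, and Lemma 2(i) gives

$$\|w_i-P_jw_i\|^2\le2^{-j-2}.\tag{9}$$

Let $j_0\ge0$ be the largest integer with $2^{j_0}\le\mu/(8J)$, and let $j_1=j_0+L$. Then $\operatorname{rank}P_{j_0}\le\mu/(4J)$ and $2^{j_1}\ge J\mu$. Define

$$B=L^{-1/2}\sum_{j=j_0+1}^{j_1}2^{j/2}(P_j-P_{j-1}).$$

By (9), $\|Bw_i\|^2\le1/2$. On its range, $B$ is invertible and $\operatorname{tr}B^{-2}=L^2/2$.

*Directions at one interval.* Suppose that $n_I$ pulls of $\mathcal A$ have interval $I$, and let $W_I$ have their vectors $w_i$ as columns. The squared singular values of $BW_I$ sum to at most $n_I/2$, so at most $n_I/2$ of them exceed $1$.

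Let $Q_I$ be the orthogonal projection onto the vectors in $\ker(P_{j_0}W_I)$ that are orthogonal to the corresponding right singular vectors. Put $H_I=BW_IQ_I$. Then

$$\|H_I\|\le1,\qquad\operatorname{rank}Q_I\ge\frac{n_I}2-\frac\mu{4J}.\tag{10}$$

*Feedback.* We define the blocks $\xi_I\in\mathbb R^{n_I}$ in order of increasing depth. Let

$$Y_k(u)=\sum_{\operatorname{depth}(I)<k}\Lambda_I(u)\,BW_I\xi_I .$$

For an interval $I$ of depth $k$ with midpoint $u_I$, draw an independent standard Gaussian vector $\zeta_I$ and set

$$\xi_I=Q_I\zeta_I-H_I^\top Y_k(u_I).$$

All these random vectors have mean zero, and $\xi_I$ lies in the range of $Q_I$.

We claim that $\operatorname{Cov}Y_k(u)\preceq\mathrm{Id}$ for all $k$ and $u$. This holds for $Y_0=0$. For the inductive step, take $I$ of depth $k$ and put $R=H_IH_I^\top$, so that $0\preceq R\preceq\mathrm{Id}$. Then

$$Y_{k+1}(u_I)=(\mathrm{Id}-R)Y_k(u_I)+H_I\zeta_I ,$$

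whose covariance is at most $(\mathrm{Id}-R)^2+R\preceq\mathrm{Id}$. The values at the endpoints of $I$ are unchanged, and $Y_{k+1}$ is affine on each half of $I$. The covariance bound is preserved by convex combinations of random vectors, so the claim follows.

In particular, $Q_I\preceq\operatorname{Cov}\xi_I\preceq2\,\mathrm{Id}$.

*The two sides of (1).* The intervals of each depth have total length $1$, so (10) gives

$$\mathbb E\sum_I|I|\,\|\xi_I\|^2\ge\frac\mu2-J\cdot\frac\mu{4J}=\frac\mu4 .$$

Split $\sum_I\Lambda_I(u)W_I\xi_I$ into three orthogonal parts.

- Its projection by $P_{j_0}$ is zero.
- Its projection by $P_{j_1}-P_{j_0}$ is $B^{-1}Y_J(u)$. This has expected squared norm at most $\operatorname{tr}B^{-2}=L^2/2$.
- The remainder has at most $J$ nonzero terms at each $u$. By Cauchy–Schwarz and (9), its expected squared norm is at most $J\sum_{I\ni u}2n_I2^{-j_1-2}$. This integrates to $J\mu2^{-j_1-1}\le1/2$.

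Taking expectations in (1) gives $\theta\mu/4\le(L^2+1)/2$. ∎

### E.2 Ordering one batch

**Lemma 6.** Let $\bar G=N^{-1}\sum_iG_i$. The order $G_{(1)},\dots,G_{(N)}$ returned by Algorithm 2 satisfies, for every $t\le N$,

$$\mathbb E\Big\|\sum_{k\le t}(G_{(k)}-\bar G)\Big\|_2^2\le24\big(J(L^2+9)+1\big).$$

*Proof.* *One round.* Along a direction that violates (1), $\Psi$ is a strictly concave quadratic. No move therefore increases $\Psi$, and $\mathcal E$ grows by at most $\theta M/4=L^2+1$ during the round. Replacing intervals by their halves does not change any $\phi_i$.

Suppose that all depths are less than $J$ at the start of the round. By Lemma 5 and $M>16J$, the pulls left with $|x_i|<1$ have total length at most $M/2$. All other intervals are halved, so $M$ falls to at most $3M/4$.

*All rounds.* By induction, round $k$ starts with depths at most $k-1$ and $1<M\le N(3/4)^{k-1}$. Hence $k-1<J$, which verifies the depth condition. There are at most $J$ rounds, and initially $\mathcal E=0$. At termination, $\mathcal E\le J(L^2+1)$ and $M\le16J$.

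*Positions.* Let $U_i$ be the sampled positions, and define

$$D(u)=(D_0(u),D_1(u))=\sum_i(\mathbf 1\{U_i\le u\}-u)\,w_i .$$

Since the positions are independent and $\|w_i\|^2\le2$,

$$\mathbb E\int_0^1\|D\|^2=\mathcal E+\sum_i\|w_i\|^2\int_0^1\phi_i(1-\phi_i)\le\mathcal E+\frac M2\le J(L^2+9).$$

*Discrete time.* Let $Z_t$ be the sum of the first $t$ differences $G_i-\bar G$ in sorted order, before the shift. Let $N(u)=\#\{i:U_i\le u\}$. Then

$$Z_{N(u)}=D_1(u)-D_0(u)\bar G,\qquad|N(u)-\lceil Nu\rceil|\le|D_0(u)|+1 .$$

Each increment of $Z$ has norm at most $1$, so $\|Z_{\lceil Nu\rceil}\|_2\le\|D_1(u)\|_2+2|D_0(u)|+1$. By Cauchy–Schwarz and integration over $u$,

$$\frac1N\sum_{t=1}^N\mathbb E\|Z_t\|_2^2\le6\big(J(L^2+9)+1\big).$$

Finally, $Z_0=Z_N=0$. After a uniform cyclic shift by $\sigma$, the partial sum at time $t$ is $Z_{\sigma+t}-Z_\sigma$, with indices modulo $N$. Its expected squared norm is at most four times the average above. ∎

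### E.3 Proof of Theorem 4

By Theorem 1, the sum of the CDFs pulled in epoch $p$ differs from $N_pF_\alpha$ by at most $\sqrt{\log(1+N_p)}\le2^{p/2}$ in $L_2$. In that epoch, $J=O(2^p)$ and $L=O(p)$.

Let $t$ belong to epoch $p$. The cumulative error $t(F_{\tau_t/t}-F_\alpha)$ consists of the rounding errors of the completed epochs, a fraction of the current epoch's rounding error, and a partial sum covered by Lemma 6. By the triangle inequality,

$$t\,\big(\mathbb E\|F_{\tau_t/t}-F_\alpha\|_2^2\big)^{1/2}\le\sum_{k\le p}2^{k/2}+Cp\,2^{p/2}\le C'p\,2^{p/2}.$$

For $p\ge2$, we have $t>N_{p-1}$, and hence $2^p<2\log_2t$. The first epoch is absorbed in the constant. This proves the tracking bound. CAS-M stays in the support of $\alpha^\star$, so the regret bound follows from (6). ∎
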